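# A Pinsker Theorem for Reward Learning: Sharp Minimax Risk of Doubly Nonparametric Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the doubly nonparametric bandit model of Bhatia, Guo and Steinhardt (2023), a learner evaluates $n$ policies under an unknown reward, with noise, and then recommends one policy. Their main theorem bounds the excess risk through the spectrum of the map from policies to rewards. It requires a regularity assumption on the policy set, has an unspecified constant, and comes without a lower bound. We remove the assumption and identify the best possible spectral bound, including its leading constant. For every compact map of infinite rank, the minimax excess risk on the hardest policy set is asymptotic to an explicit functional of the spectrum. A passive algorithm that maximizes a quadratically penalized reward estimate attains this value. The matching lower bound is built from random codes and holds against adaptive algorithms. We evaluate the constant for polynomial and exponential spectra. As a special case, the worst-case minimax simple regret of $d$-dimensional linear bandits with unit noise is $(\tfrac12+o(1))\,d/\sqrt n$ when $d\to\infty$ and $n/d^2\to\infty$.

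## 1 Introduction

Reward learning fits a reward model to human evaluations and then uses the model to choose a policy (Christiano et al., 2017). Since evaluations are costly, one wants to know how good a policy a given number of them can buy. Bhatia et al. (2023) studied this question with rewards and policies in two Hilbert spaces linked by a known operator $M$. Their main result (Theorem 2) bounds the excess risk of a ridge plug-in policy in terms of the eigenvalues $\zeta_j$ of $M^*M$. For $\zeta_j\asymp j^{-\beta}$ they obtain the rate $O(n^{-\beta/(2\beta+4)})$.

That result assumes that the policy set contains a multiple, of length bounded below, of every eigenvector of $M^*M$. No finite policy set satisfies this when $M$ has infinite rank, and the authors ask whether the assumption can be dropped. Their work also leaves open whether a different estimator, or adaptive querying, would give a better guarantee.

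**Main result.** We settle both questions. Let $\tau^2$ be the noise variance and define

$$
\Psi(\varepsilon):=\sup\Big\{\varepsilon\sum_j\frac{t_j}{1+t_j^2}\;:\;0\le t_j\le1,\quad \varepsilon\sum_j\frac{t_j}{\sqrt{\zeta_j}}\le1\Big\}. \tag{1}
$$

For every compact $M$ of infinite rank, we prove that

$$
\sup_{\text{policy sets}}\ \inf_{\text{learners}}\ \sup_{\text{rewards}}\ \mathbb E[\text{excess risk}]=(1+o(1))\,\Psi(\tau/\sqrt n),
$$

whether the learners are passive or adaptive. The exponent $\beta/(2\beta+4)$ therefore holds for all policy sets and cannot be improved, and its constant is determined.

**Sharpness relative to earlier work.** The closest recent results are finite-dimensional. Maiti et al. (2026) characterize the passive sample complexity of each action set, up to constant factors, through a Gaussian width. They also exhibit sets on which adaptivity gives polynomial savings. Chandak et al. (2026) extend the fixed-design characterization to offline data. The worst-case order $d/\sqrt n$ is known from these works and earlier ones (see also Shamir, 2015). For kernel bandits, Vakili et al. (2021) bound the simple regret through the information gain, Camilleri et al. (2021) develop regularized designs, and Ma and Scarlett (2026) prove a general cumulative regret lower bound. These results hold up to constant or logarithmic factors. To our knowledge, the sharp worst-case constant was unknown even in finite dimensions.

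Our statement is modeled on the theorem of Pinsker (1980), which gives the sharp constant for estimation over an ellipsoid under squared loss. Belitser (2015) studies the allocation of measurements in that problem. In our problem, both the loss and the available measurements are determined by an arbitrary policy set.

**Our contributions.** We give an explicit passive algorithm and a non-asymptotic risk bound that holds for every policy set (Theorems 1 and 2). We prove a non-asymptotic lower bound for adaptive learners with the same leading term (Theorem 3). We then compute sharp scaling laws, and give an example in which the plug-in algorithm has twice the risk that our algorithm guarantees.

## 2 Framework: Minimax risk over policy sets

Let $\mathbb H_\pi$ and $\mathbb H_r$ be real separable Hilbert spaces, and let $M:\mathbb H_\pi\to\mathbb H_r$ be a known nonzero compact operator. Write $\zeta_1\ge\zeta_2\ge\cdots$ for its squared singular values, padded with zeros if the rank is finite. For $\zeta_j>0$, fix orthonormal singular vectors with $Mv_j=\sqrt{\zeta_j}\,w_j$. Sums involving $1/\zeta_j$, and the sequences in (1), run over these indices only.

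The policy set $C_\pi$ is any known nonempty subset of the unit ball of $\mathbb H_\pi$. The unknown reward satisfies $\|r^*\|\le1$, and the value of a policy is $F(\pi,r^*)=\langle r^*,M\pi\rangle$.

**Query access.** A query $\pi\in C_\pi$ returns $F(\pi,r^*)$ plus independent $\mathcal N(0,\tau^2)$ noise, where $\tau>0$. A *passive* learner fixes all $n$ queries before seeing any response. An *adaptive* learner may use earlier responses. Both may randomize.

**Problem statement.** The excess risk of a recommendation $\hat\pi\in C_\pi$ is

$$
\Delta(\hat\pi;r^*):=\sup_{\pi\in C_\pi}F(\pi,r^*)-F(\hat\pi,r^*).
$$

Let $R_n^{\sf pas}(C_\pi)$ and $R_n^{\sf ad}(C_\pi)$ be the infima of $\sup_{\|r^*\|\le1}\mathbb E[\Delta(\hat\pi;r^*)]$ over passive and adaptive learners. Thus $R_n^{\sf ad}\le R_n^{\sf pas}$. Their suprema over $C_\pi$ are the best bounds that depend only on $M$, $\tau$ and $n$.

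**The spectral functional.** Put

$$
\phi(t):=\frac{t}{1+t^2},\qquad \psi(a):=\max_{0\le t\le1}\{\phi(t)-at\}\quad(a\ge0).
$$

On $[0,1]$, the derivative $\phi'(t)=(1-t^2)/(1+t^2)^2$ decreases strictly from $1$ to $0$. Hence $\psi$ is nonincreasing, $\psi(0)=1/2$, and $\psi(a)=0$ for $a\ge1$. Appendix A shows that

$$
\Psi(\varepsilon)=\inf_{\kappa>0}\Big\{\kappa+\varepsilon\sum_j\psi\big(\kappa/\sqrt{\zeta_j}\big)\Big\}. \tag{2}
$$

We write

$$
\varepsilon_n:=\tau/\sqrt n,\qquad \Psi_n:=\Psi(\varepsilon_n),\qquad D_n:=\Psi_n/\varepsilon_n .
$$

The quantity $D_n$ acts as an effective dimension. Throughout, $c$ denotes a positive universal constant that may change between occurrences, and $\|x\|_A^2=\langle x,Ax\rangle$.

**Reduction to finite sets.** Since $M$ is compact, for each $\eta>0$ some finite $C'\subseteq C_\pi$ has an image $MC'$ that is an $\eta$-net of $MC_\pi$. Then $R_n^{\sf pas}(C_\pi)\le R_n^{\sf pas}(C')+\eta$. Our bounds do not depend on $|C'|$, so for upper bounds we may assume that $\mathcal X:=MC_\pi$ is finite. We identify policies with their images $x\in\mathcal X$, work in the span of $\mathcal X$, and replace $r^*$ by its projection onto that span.

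## 3 Algorithm: Penalized Policy Learning

The algorithm has two parameters $\varepsilon,\kappa>0$. For $\sigma\ge0$, let $t=t(\sigma)\in[0,1)$ be the unique solution of

$$
\sigma\,\phi'(t)=\varepsilon\kappa\,t. \tag{3}
$$

The function $t(\sigma)$ is continuous and increasing, with $t(0)=0$. Define

$$
g(\sigma):=\frac{2t^2}{\sigma(1+t^2)},\qquad h(\sigma):=\frac{\phi'(t)}{\kappa},\qquad p(\sigma):=\frac{h(\sigma)}{2(1+t^2)},
$$

with $g(0):=0$. These functions specify the reward estimate, the penalty and the design, respectively. They act on positive semidefinite matrices through the eigenvalues.

> **Algorithm 1: Penalized policy learning**
>
> **Input:** parameters $\varepsilon,\kappa$; a distribution $\lambda$ on $\mathcal X$ with $\Sigma=\Sigma_\lambda:=\mathbb E_{x\sim\lambda}[xx^\top]$; a pilot estimate $r_0$ computed from $n_0<n$ passive queries.
>
> 1. Independently of the pilot, draw $n_1=n-n_0$ i.i.d. queries $x_i\sim\lambda$ and observe responses $y_i$.
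> 2. Set $\hat r=g(\Sigma)Z$, where $Z=\Sigma r_0+\frac1{n_1}\sum_i(y_i-\langle x_i,r_0\rangle)x_i$.
> 3. Compute $\bar x=\arg\max_{x\in\operatorname{conv}\mathcal X}\big\{\langle x,\hat r\rangle-\tfrac12\langle x,h(\Sigma)x\rangle\big\}$.
>
> **Output:** a random policy $\hat\pi\in C_\pi$ such that $M\hat\pi$ has conditional mean $\bar x$.

No query depends on a response, so the algorithm is passive. Sampling from a design and weighting by its population covariance is a familiar device, used for kernels by Camilleri et al. (2021). The pilot serves as a control variate, and $n_0=0$, $r_0=0$ is allowed. Quadratic penalties are also standard. The sharp constant comes from matching the penalty, the estimate and the design through (3).

**Excess risk for a fixed design.** We first bound the risk for an arbitrary $\lambda$.

**Theorem 1 (Excess risk of the penalized policy).** *Suppose that*

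$$
\tau^2+\mathbb E\max_{x\in\mathcal X}\langle x,r^*-r_0\rangle^2\le n_1\varepsilon^2. \tag{4}
$$

*Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma$, and let $t_j=t(\sigma_j)$. Then*

$$
\mathbb E[\Delta(\hat\pi;r^*)]\le\frac\kappa2+\max_{x\in\mathcal X}\langle x,p(\Sigma)x\rangle+\varepsilon\sum_j\frac{t_j^3}{(1+t_j^2)^2}.
$$

The proof is in Appendix B.1. The first term accounts for bias and the last for variance. The middle term measures how well the design covers the policy set, and we choose $\lambda$ to control it.

## 4 Query selection and sharp guarantees

We begin with a ridge estimator that has the right order of risk and will serve as the pilot. We then give the sharp upper bound and the matching lower bound.

### 4.1 Warm-up: ridge regression without regularity

The following proposition uses the classical exchange argument for D-optimal designs (Fedorov, 1972; Madan et al., 2019).

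**Proposition 1 (Pilot estimate).** *Let $J\ge1$ and $n_0\ge4J$ be integers. Let $\rho>0$ satisfy $\rho^2\ge\zeta_{J+1}$, and put $\alpha=n_0\rho^2/J$. Choose $x_1,\dots,x_{n_0}\in\mathcal X$, with repetitions allowed, to maximize the determinant of $A=\alpha I+\sum_ix_ix_i^\top$. Then $r_0=A^{-1}\sum_iy_ix_i$ satisfies*

$$
\mathbb E\max_{x\in\mathcal X}\langle x,r^*-r_0\rangle^2\le4\rho^2+\frac{8\tau^2J^2}{n_0}.
$$

The proof is in Appendix B.2. It follows that the plug-in policy for $r_0$ has expected excess risk at most $4\rho+6\tau J/\sqrt{n_0}$. A change of design is therefore enough to remove the regularity assumption if only the rate matters.

### 4.2 Arbitrary policy sets

For the sharp bound, let $G(\sigma)=\int_0^\sigma p(s)\,ds$ and choose

$$
\lambda\in\arg\max_{\lambda'}\ \operatorname{tr}G(\Sigma_{\lambda'}), \tag{5}
$$

where the maximum is over distributions on $\mathcal X$. Since $p$ is decreasing, this is a concave maximization problem. We use its optimality condition as in the equivalence theorems of Kiefer and Wolfowitz (1960) and Kiefer (1974).

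**Theorem 2 (Risk bound for every policy set).** *Under (4), Algorithm 1 with the design (5) satisfies*

$$
\mathbb E[\Delta(\hat\pi;r^*)]\le\kappa+\varepsilon\sum_j\psi\big(\kappa/\sqrt{\zeta_j}\big). \tag{6}
$$

*Consequently, for every policy set and every $n\ge1$,*

$$
R_n^{\sf pas}(C_\pi)\le\Psi\Big(\sqrt{(\tau^2+\zeta_1)/n}\Big). \tag{7}
$$

*If $D_n\ge1$ and $\Psi_n\le\tau/26$, then also*

$$
R_n^{\sf pas}(C_\pi)\le\Big(1+\frac{20\Psi_n}{\tau}\Big)\Psi_n. \tag{8}
$$

We prove this in Appendix B.3. The proof uses only that the noise variables are independent and centered, with variance at most $\tau^2$.

### 4.3 Comparison with adaptive algorithms

No learner can improve the leading term of (8) on all policy sets.

**Theorem 3 (Lower bound for adaptive learners).** *For every $M$, $\tau$ and $n$, there is a finite policy set with*

$$
R_n^{\sf ad}(C_\pi)\ge\big(1-cD_n^{-1/6}\big)\Psi_n.
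$$

*If $M$ has infinite rank, there is also a single policy set, not depending on $n$, with $\limsup_{n\to\infty}R_n^{\sf ad}(C_\pi)/\Psi_n\ge1$.*

The proof is in Appendix C. The hard policy set is a product of random spherical codes, one for each block of singular vectors. In each block the reward points towards a codeword, and the rate of the code slightly exceeds the information that the queries can carry. The posterior then behaves as it would under a Gaussian prior. This is a form of soft covering (Wyner, 1975; Han and Verdú, 1993; Cuff, 2016). The additional difficulty is that an adaptive learner knows the code and could try to steer its posterior mean towards a codeword. We rule this out with a stopping-time argument.

Together, the two theorems give our main result.

**Corollary 1 (Sharp minimax risk).** *Fix $\tau>0$ and a compact $M$ of infinite rank. As $n\to\infty$,*

$$
\sup_{C_\pi}R_n^{\sf ad}(C_\pi)\ \sim\ \sup_{C_\pi}R_n^{\sf pas}(C_\pi)\ \sim\ \Psi(\tau/\sqrt n).
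$$

Here $\sim$ means that the ratio tends to one. No condition on the rate of spectral decay is needed. For the usual decay laws the value is explicit.

**Corollary 2 (Sharp scaling laws).** *If $\zeta_j\sim j^{-\beta}$ with $\beta>0$, then*

$$
\Psi_n\sim\Big(1+\frac\beta2\Big)^{\frac2{\beta+2}}\Big(\frac{I_\beta\,\tau}{\sqrt n}\Big)^{\frac\beta{\beta+2}},\qquad I_\beta:=\int_0^1\Big(\frac{1-t^2}{(1+t^2)^2}\Big)^{1+\frac2\beta}dt.
$$

*If $\log(1/\zeta_j)\sim aj$ with $a>0$, then $\Psi_n\sim\tau\log n/(2a\sqrt n)$.*

For example, $\beta=2$ gives the minimax risk $(1+o(1))\sqrt{\pi/8+1/3}\,(\tau^2/n)^{1/4}$. The corollaries are proved in Appendix B.4.

## 5 Bounds for linear bandits

Taking $M=I_d$ gives pure exploration in linear bandits, with actions and parameter in the Euclidean unit ball. Theorems 2 and 3 are uniform in $M$, so the dimension may grow with $n$.

**Corollary 3 (Sharp simple regret).** *Let $M=I_d$ and $\tau=1$. If $d\to\infty$ and $n/d^2\to\infty$, then*

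$$
\sup_{C_\pi}R_n^{\sf ad}(C_\pi)\ \sim\ \sup_{C_\pi}R_n^{\sf pas}(C_\pi)\ \sim\ \frac{d}{2\sqrt n}.
$$

**Comparison with the plug-in policy.** In this regime, let $C_\pi$ consist of $e_1$ and all unit vectors orthogonal to $e_1$. This set contains the coordinate eigenbasis. Following Bhatia et al. (2023), query each basis vector $n/d$ times, assuming that $d$ divides $n$. For any regularization parameter, the ridge estimate is a positive multiple of $r^*+\sqrt{d/n}\,\xi$, where $\xi\sim\mathcal N(0,I_d)$.

Take $r^*=(d-d^{3/4})e_1/\sqrt n$. The plug-in policy equals $e_1$ only if

$$
\sqrt d-d^{1/4}+\xi_1\ge\|(\xi_2,\dots,\xi_d)\|.
$$

The right side is $\sqrt d+O_{\mathbb P}(1)$, so this event has probability tending to zero. Every other policy has value zero. The plug-in risk is therefore $(1-o(1))\,d/\sqrt n$, twice the guarantee of Theorem 2.

## 6 Discussion

We have determined the best spectral risk bound for doubly nonparametric bandits up to a factor $1+o(1)$. Attaining it requires neither a regularity assumption nor adaptive queries.

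The result concerns the hardest policy set for a given spectrum. Particular sets can be easier, and adaptivity can help on them (Maiti et al., 2026). We have not determined the sharp constant within the subclass of sets that contain every unit eigenvector. The optimal remainder term and an efficient implementation for implicitly described policy sets also remain open.

## Appendix A: Technical details on the spectrum

### A.1 Properties of $\Psi$

**Lemma 1.** *The following statements hold.*

*(a) Identity (2) holds, and a finitely supported sequence attains (1).*

*(b) $\Psi(a\varepsilon)\le a\Psi(\varepsilon)$ for $a\ge1$.*

*(c) $\Psi(\varepsilon)\le\sqrt{\zeta_{J+1}}+\varepsilon J/2$ for every integer $J\ge0$.*

*(d) $\sqrt{\zeta_J}\le2\Psi(\varepsilon)$ for every integer $J>2\Psi(\varepsilon)/\varepsilon$.*

*(e) As $\varepsilon\to0$, $\Psi(\varepsilon)\to0$. If $M$ has infinite rank, then also $\Psi(\varepsilon)/\varepsilon\to\infty$.*

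*Proof.* (a) Summing $\phi(t_j)\le\psi(\kappa/\sqrt{\zeta_j})+\kappa t_j/\sqrt{\zeta_j}$ shows that (1) is at most the right side of (2). Each of these inequalities is an equality at

$$
t_j^\kappa=(\phi')^{-1}\big(\min\{1,\kappa/\sqrt{\zeta_j}\}\big).
$$

This sequence is finitely supported because $\zeta_j\to0$. The function $S(\kappa)=\varepsilon\sum_jt_j^\kappa/\sqrt{\zeta_j}$ is continuous on $(0,\infty)$ and vanishes for large $\kappa$. If $S(\kappa)=1$ for some $\kappa$, then $t^\kappa$ is feasible and its value equals the objective in (2) at $\kappa$, which proves the claim.

Otherwise $S<1$ everywhere, and letting $\kappa\to0$ gives $\varepsilon\sum_j\zeta_j^{-1/2}\le1$. The rank $d$ is then finite, and $t_j\equiv1$ is feasible with value $\varepsilon d/2$. The objective in (2) tends to this value as $\kappa\to0$.

(b) This is immediate from (2).

(c) Let $\kappa\downarrow\sqrt{\zeta_{J+1}}$ in (2). At most $J$ terms of the sum are nonzero, and each is at most $1/2$.

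(d) Note that $\Psi(\varepsilon)>0$. If the claim failed, the sequence equal to $t=2\Psi(\varepsilon)/(\varepsilon J)<1$ on the first $J$ indices and zero elsewhere would be feasible. Its value would be $2\Psi(\varepsilon)/(1+t^2)>\Psi(\varepsilon)$, a contradiction.

(e) The first claim follows from (c). For the second, fix $J$. The sequence of $J$ ones is feasible for small $\varepsilon$, so $\Psi(\varepsilon)/\varepsilon\ge J/2$ for such $\varepsilon$. ∎

### A.2 Spectrum of a design

**Lemma 2.** *For any distribution $\lambda$ on $\mathcal X$, the eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ of $\Sigma_\lambda$, padded with zeros, satisfy $\sum_j\sigma_j/\zeta_j\le1$. Moreover $\sigma_j=0$ whenever $\zeta_j=0$. In particular, $\sum_{j>J}\sigma_j\le\zeta_{J+1}$.*

*Proof.* View $\Sigma_\lambda$ as an operator on $\mathbb H_r$. Its range lies in the range of $M$, which gives the second claim. Write $x=M\pi$ and put $d_j=\langle w_j,\Sigma_\lambda w_j\rangle=\zeta_j\mathbb E\langle v_j,\pi\rangle^2$. Then $\sum_jd_j/\zeta_j\le1$ and $\sum_jd_j=\sum_j\sigma_j$.

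Ky Fan's maximum principle gives $\sum_{j<k}d_j\le\sum_{j<k}\sigma_j$, and hence $\sum_{j\ge k}\sigma_j\le\sum_{j\ge k}d_j$. Write $1/\zeta_j=\sum_{k\le j}a_k$ with $a_k\ge0$. Then

$$
\sum_j\frac{\sigma_j}{\zeta_j}=\sum_ka_k\sum_{j\ge k}\sigma_j\le\sum_ka_k\sum_{j\ge k}d_j=\sum_j\frac{d_j}{\zeta_j}\le1. \qquad∎
$$

## Appendix B: Proofs of the upper bounds and corollaries

### B.1 Proof of Theorem 1

**A deterministic inequality.** Let $x^*\in\mathcal X$ be optimal for $r^*$. Put $H=h(\Sigma)\succ0$ and $e=r^*-\hat r$. The first-order condition for $\bar x$ gives $\langle x^*-\bar x,\hat r-H\bar x\rangle\le0$. Using $\langle a,b\rangle\le\frac14\|a+b\|^2$, we obtain

$$
\begin{aligned}
\langle x^*-\bar x,r^*\rangle&\le\big\langle H^{1/2}(x^*-\bar x),\ H^{1/2}\bar x+H^{-1/2}e\big\rangle\\
&\le\tfrac14\big\|H^{1/2}x^*+H^{-1/2}e\big\|^2. 
\end{aligned}\tag{9}
$$

The left side has expectation $\mathbb E[\Delta(\hat\pi;r^*)]$.

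**Moments of the estimate.** Given $r_0$, the vector $Z$ has mean $\Sigma r^*$. Its conditional covariance is at most

$$
\frac1{n_1}\mathbb E_{x\sim\lambda}\big[(\tau^2+\langle x,r^*-r_0\rangle^2)\,xx^\top\big].
$$

The conditional mean does not depend on $r_0$, so (4) gives $\operatorname{Cov}(Z)\preceq\varepsilon^2\Sigma$.

Use coordinates in an eigenbasis of $\Sigma$, and write $h_j=h(\sigma_j)$ and $g_j=g(\sigma_j)$. Then

$$
\mathbb E[e_j]=b_jr_j^*,\qquad b_j:=1-\sigma_jg_j=\frac{1-t_j^2}{1+t_j^2},\qquad \operatorname{Var}(e_j)\le\varepsilon^2\sigma_jg_j^2 .
$$

Taking expectations in (9) yields

$$
\mathbb E[\Delta(\hat\pi;r^*)]\le\sum_j\frac{(h_jx_j^*+b_jr_j^*)^2}{4h_j}+\sum_j\frac{\varepsilon^2\sigma_jg_j^2}{4h_j}.
$$

**Bounding the bias.** Apply $(u+v)^2\le u^2/w+v^2/(1-w)$ with $w=(1+t_j^2)/2$. Since $b_j^2/(1-t_j^2)=\phi'(t_j)=\kappa h_j$, this gives

$$
\frac{(h_jx_j^*+b_jr_j^*)^2}{4h_j}\le p(\sigma_j)(x_j^*)^2+\frac\kappa2(r_j^*)^2.
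$$

The first sum is therefore at most $\langle x^*,p(\Sigma)x^*\rangle+\kappa/2$.

**Bounding the variance.** Equation (3) says that $\sigma_jh_j=\varepsilon t_j$. For $\sigma_j>0$, the $j$th variance term is thus

$$
\frac{\varepsilon^2(\sigma_jg_j)^2}{4\varepsilon t_j}=\frac{\varepsilon t_j^3}{(1+t_j^2)^2}.
$$

For $\sigma_j=0$, both the variance term and $t_j$ vanish. Adding the two bounds proves the theorem. ∎

### B.2 Proof of Proposition 1

Let $V=\sum_ix_ix_i^\top$. Lemma 2, applied to $V/n_0$, gives

$$
\sum_i\|x_i\|_{A^{-1}}^2=\operatorname{tr}(A^{-1}V)\le J+\frac{n_0\zeta_{J+1}}{\alpha}\le2J.
$$

Some index $i$ therefore has $\ell:=\|x_i\|^2_{A^{-1}}\le2J/n_0\le1/2$. Put $B=A-x_ix_i^\top$. Since $\det(B+xx^\top)=(1+\|x\|^2_{B^{-1}})\det B$, optimality of the design implies that every $x\in\mathcal X$ satisfies

$$
\|x\|_{A^{-1}}^2\le\|x\|_{B^{-1}}^2\le\|x_i\|_{B^{-1}}^2=\frac{\ell}{1-\ell}\le\frac{4J}{n_0}.
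$$

The vector $A(r_0-r^*)$ has mean $-\alpha r^*$ and covariance $\tau^2V$. Hence

$$
\mathbb E\|r_0-r^*\|_A^2=\alpha^2\|r^*\|^2_{A^{-1}}+\tau^2\operatorname{tr}(A^{-1}V)\le\alpha+2\tau^2J.
$$

The Cauchy–Schwarz inequality and the last two displays prove the claim. ∎

### B.3 Proof of Theorem 2

**Optimality of the design.** For a continuously differentiable $G$, the derivative of $\operatorname{tr}G(\Sigma)$ in a feasible direction $E$ is $\operatorname{tr}(G'(\Sigma)E)$. Moving the maximizer in (5) towards a point mass at $x$ therefore gives $\operatorname{tr}\big(p(\Sigma)(xx^\top-\Sigma)\big)\le0$. Thus

$$
\max_{x\in\mathcal X}\langle x,p(\Sigma)x\rangle\le\sum_j\sigma_jp(\sigma_j)=\varepsilon\sum_j\frac{t_j}{2(1+t_j^2)}.
$$

Insert this in Theorem 1 and use the identity

$$
\frac{t}{2(1+t^2)}+\frac{t^3}{(1+t^2)^2}=\phi(t)-\frac t2\phi'(t).
$$

The result is

$$
\mathbb E[\Delta(\hat\pi;r^*)]\le\frac\kappa2+\sum_{j:\sigma_j>0}\Big(\varepsilon\phi(t_j)-\frac\varepsilon2t_j\phi'(t_j)\Big). \tag{10}
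$$

**Passing to the spectrum of $M$.** For $\sigma_j>0$, equation (3) and the AM–GM inequality give

$$
\frac\varepsilon2t_j\phi'(t_j)=\frac\kappa2\cdot\frac{\varepsilon^2t_j^2}{\sigma_j}\ge\frac{\kappa\varepsilon t_j}{\sqrt{\zeta_j}}-\frac\kappa2\cdot\frac{\sigma_j}{\zeta_j}.
$$

The $j$th summand in (10) is therefore at most $\varepsilon\psi(\kappa/\sqrt{\zeta_j})+\kappa\sigma_j/(2\zeta_j)$. Lemma 2 now proves (6). By (2), optimizing over $\kappa$ gives $R_n^{\sf pas}(C_\pi)\le\Psi(\varepsilon)$ whenever some passive pilot satisfies (4) for all $\|r^*\|\le1$.

**Setting the pilot size.** With $n_0=0$ and $r_0=0$, condition (4) holds for $\varepsilon^2=(\tau^2+\zeta_1)/n$. This proves (7).

For (8), put $\omega=\Psi_n/\tau=D_n/\sqrt n\le1/26$, and choose

$$
J=\lceil2D_n\rceil,\qquad\rho=2\Psi_n,\qquad n_0=\lceil12\omega n\rceil.
$$

Lemma 1(d) gives $\rho^2\ge\zeta_{J+1}$. Since $\omega n\ge D_n\ge1$, we have $J\le3D_n$ and $4J\le n_0\le13\omega n\le n/2$. Proposition 1 then bounds the pilot error by

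$$
16\Psi_n^2+\frac{72\tau^2D_n^2}{12\omega n}=\tau^2(16\omega^2+6\omega)\le7\omega\tau^2.
$$

Moreover $(1+7\omega)/(1-13\omega)\le1+40\omega\le(1+20\omega)^2$. Hence (4) holds with $\varepsilon=(1+20\omega)\varepsilon_n$, and Lemma 1(b) gives (8). The reduction in Section 2 extends (7) and (8) to infinite policy sets. ∎

### B.4 Proofs of Corollaries 1–3

**Corollary 1.** By Lemma 1(e), $\Psi_n\to0$ and $D_n\to\infty$. The claim follows from (8) and Theorem 3. ∎

**Corollary 2.** For polynomial decay, let $s=\beta/2$. We have $\psi(a)=\int_0^1(\phi'(t)-a)_+\,dt$. The function $\psi$ is continuous, monotone and zero on $[1,\infty)$, and $\zeta_j^{-1/2}\sim j^s$. Comparison with Riemann sums therefore gives, as $\kappa\to0$,

$$
\kappa^{1/s}\sum_j\psi\big(\kappa/\sqrt{\zeta_j}\big)\ \longrightarrow\ \int_0^\infty\psi(x^s)\,dx=\frac{s}{s+1}\int_0^1\phi'(t)^{1+1/s}dt=\frac{sI_\beta}{s+1}.
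$$

The infimum in (2) can be restricted to $\kappa\le2\Psi(\varepsilon)$, which tends to zero. Hence

$$
\Psi(\varepsilon)\sim\min_{\kappa>0}\Big\{\kappa+\frac{s\,\varepsilon I_\beta}{s+1}\,\kappa^{-1/s}\Big\}=(1+s)^{\frac1{s+1}}(\varepsilon I_\beta)^{\frac s{s+1}}.
$$

For exponential decay, fix $\eta\in(0,1)$ and let $J_\pm=\lfloor(1\pm\eta)(2/a)\log(1/\varepsilon)\rfloor$. Then $\sqrt{\zeta_{J_++1}}=o(\varepsilon)$, so Lemma 1(c) gives $\Psi(\varepsilon)\le\varepsilon J_+/2+o(\varepsilon)$. Also $\varepsilon J_-/\sqrt{\zeta_{J_-}}\to0$, so the sequence of $J_-$ ones is eventually feasible and $\Psi(\varepsilon)\ge\varepsilon J_-/2$. Letting $\eta\to0$ shows that $\Psi(\varepsilon)\sim\varepsilon\log(1/\varepsilon)/a$. ∎

**Corollary 3.** When $d\le\sqrt n$, the sequence $t_j\equiv1$ is feasible in (1). Thus $\Psi_n=d/(2\sqrt n)\to0$ and $D_n=d/2\to\infty$. Apply (8) and Theorem 3. ∎

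## Appendix C: Lower bound for adaptive sampling

### C.1 Proof of Theorem 3

The proof rests on the following lemma for a single block of coordinates.

**Lemma 3.** *For every integer $m\ge1$ and every $t\in(0,1]$, there are a finite set $\mathcal Z$ of unit vectors in $\mathbb R^m$ and a finitely supported random vector $U$ with $\max_{z\in\mathcal Z}\langle z,U\rangle=\|U\|\le1$ such that the following holds for all $n$.*

*Suppose a learner adaptively chooses $a_1,\dots,a_n\in\mathbb R^m$, always subject to $\sum_i\|a_i\|^2\le t^2m^2$. It observes each $\langle a_i,U\rangle$ with independent $\mathcal N(0,1)$ noise, and outputs $\hat z\in\mathcal Z\cup\{0\}$. Then*

$$
\mathbb E\big[\|U\|-\langle\hat z,U\rangle\big]\ge\frac{1-cm^{-1/5}}{1+t^2}.
$$

We prove the lemma in Section C.2, and first deduce the theorem from it.

**Forming blocks.** Put $\varepsilon=\varepsilon_n$. Let $(t_j)$ be a finitely supported maximizer of (1), extended by zeros. Fix integers $m\ge1$ and $j_0\ge0$. For $k\ge1$, define

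$$
B_k=\{j_0+(k-1)m+1,\dots,j_0+km\},\qquad\bar t_k=\frac1m\sum_{j\in B_{k+1}}t_j,\qquad\bar\zeta_k=\zeta_{j_0+km}.
$$

Note that $\bar t_k$ is an average over the *next* block. Keep the finitely many $k$ with $\bar t_k>0$. For these, $\bar\zeta_k>0$, and we set $\alpha_k=\varepsilon m\bar t_k/\sqrt{\bar\zeta_k}$. Since $\bar\zeta_k\ge\zeta_j$ for $j\in B_{k+1}$, feasibility of $(t_j)$ gives $\sum_k\alpha_k\le1$. Concavity of $\phi$ on $[0,1]$ gives

$$
\varepsilon m\sum_k\phi(\bar t_k)\ge\varepsilon\sum_{j>j_0+m}\phi(t_j)\ge\Psi_n-\frac{\varepsilon(j_0+m)}2. \tag{11}
$$

**Policies and rewards.** Take $(\mathcal Z_k,U^k)$ from Lemma 3 with $t=\bar t_k$. Index their coordinates by $B_k$, and let the vectors $U^k$ be independent. Let $C_\pi$ consist of the zero policy and all policies

$$
\pi(z)=\sum_k\sqrt{\alpha_k}\sum_{j\in B_k}z_j^k\,v_j,\qquad z^k\in\mathcal Z_k.
$$

Define the random reward

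$$
r^*=\sum_k\sqrt{\alpha_k}\sum_{j\in B_k}\sqrt{\bar\zeta_k/\zeta_j}\;U_j^k\,w_j.
$$

The policies and the reward have norm at most one, because $\sum_k\alpha_k\le1$ and $\bar\zeta_k\le\zeta_j$ on $B_k$. We have $F(\pi(z),r^*)=\varepsilon m\sum_k\bar t_k\langle z^k,U^k\rangle$, and hence

$$
\Delta(\pi(\hat z);r^*)=\varepsilon m\sum_k\bar t_k\big(\|U^k\|-\langle\hat z^k,U^k\rangle\big).
$$

The zero policy corresponds to $\hat z^k=0$ for all $k$.

**Reduction to one block.** Fix an adaptive learner and a block $k$, and condition on the vectors $U^l$ for $l\ne k$. Subtract their contribution from each response and divide by $\tau$. The query $\pi(z_i)$ then becomes a query of Lemma 3 with $a_i=(m\bar t_k/\sqrt n)\,z_i^k$. These vectors satisfy $\sum_i\|a_i\|^2\le\bar t_k^2m^2$.

Applying the lemma to each block shows that the Bayes risk is at least $(1-cm^{-1/5})\,\varepsilon m\sum_k\phi(\bar t_k)$. By (11) and nonnegativity of the risk,

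$$
R_n^{\sf ad}(C_\pi)\ge\Psi_n\Big(1-cm^{-1/5}-\frac{j_0+m}{2D_n}\Big).
$$

For $D_n\ge1$, the choice $m=\lceil D_n^{5/6}\rceil$ gives

$$
R_n^{\sf ad}(C_\pi)\ge\Psi_n\Big(1-cD_n^{-1/6}-\frac{j_0}{2D_n}\Big). \tag{12}
$$

For $D_n<1$, this bound is trivial once $c\ge1$. Taking $j_0=0$ proves the first claim.

**A single policy set.** Suppose that $M$ has infinite rank. We repeat the construction in stages $l=1,2,\dots$. At stage $l$, choose $j_0\ge1$ at least as large as every index used earlier. By Lemma 1(e), there is $n_l>n_{l-1}$ with $D_{n_l}\ge lj_0$. Let $C^{(l)}$ be the resulting set, and put $C_\pi=\bigcup_lC^{(l)}$.

Under the prior of stage $l$, every policy from another stage has value zero. It is thus equivalent to the zero policy, both as a query and as a recommendation. The Bayes bound (12) therefore applies to the union, and $R^{\sf ad}_{n_l}(C_\pi)\ge(1-o(1))\Psi_{n_l}$. ∎

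When $M$ has infinite rank, these constructions leave some $w_j$ unused. Adding a multiple of it to $r^*$ changes no policy value, so the lower bounds also hold under the normalization $\|r^*\|=1$.

### C.2 Proof of Lemma 3

We use the following sampling theorem of Li et al. (2001), in the form given by Har-Peled and Sharir (2011, Theorem 2.11).

> Let $\gamma$ be a probability measure and $\mathcal A$ a suitably measurable class of sets of VC dimension at most $v\ge1$. Let $\delta,\eta\in(0,1/2]$. With probability at least $1/2$, the empirical measure $\nu$ of $N=\lceil cv\log(1/\eta)/(\delta^2\eta)\rceil$ independent draws from $\gamma$ satisfies
> $$|\nu(A)-\gamma(A)|\le\delta\max\{\gamma(A),\eta\}\quad\text{for all }A\in\mathcal A. \tag{13}$$

By enlarging the constant in the lemma, we may assume that $m$ exceeds any fixed universal constant. Put

$$
\delta=m^{-1/5},\qquad q=\frac{t^2}{1+t^2}\le\frac12,\qquad\eta=e^{-\delta^2m}(1-q)^{m/2},\qquad\gamma=\mathcal N(0,I_m/m).
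$$

We first construct a code. We then analyze an arbitrary learner under the prior $\gamma$, and finally transfer the conclusion to a prior supported on the code.

**Constructing the code.** Let $\mathcal A$ consist of all sets $\{Q_1>0\}\cap\{Q_2>0\}$, where $Q_1,Q_2$ are polynomials on $\mathbb R^m$ of degree at most two. These polynomials form a vector space of dimension $O(m^2)$, so $\mathcal A$ has VC dimension $O(m^2)$. The class is pointwise measurable, as one sees by approximating $Q_1,Q_2$ from below by polynomials with rational coefficients.

Fix nonzero points $u_1,\dots,u_N$ whose empirical measure $\nu$ satisfies (13). Since $\log(1/\eta)\le2m$, we have $N\le cm^4/\eta$. Define

$$
\mathcal Z=\{u_i/\|u_i\|:i\le N\},\qquad L(\mu)=\{z\in\mathcal Z:\langle z,\mu\rangle>\sqrt q\,\|\mu\|\}.
$$

We claim that

$$
|L(\mu)|\le cm^4e^{\delta^2m}\quad\text{for every }\mu\in\mathbb R^m. \tag{14}
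$$

The set $L(0)$ is empty. For $\mu\ne0$, let $e=\mu/\|\mu\|$ and consider the cone $K=\{u:\langle u,e\rangle>\sqrt q\|u\|\}$, which belongs to $\mathcal A$. We bound its measure by the standard cap argument (Ball, 1997). If $u\in K$ and $s=\|u\|\le1$, then

$$
\|u-\sqrt q\,e\|^2\le s^2-2sq+q\le\max\{q,1-q\}=1-q.
$$

Thus $K$ occupies at most a fraction $(1-q)^{m/2}$ of the volume of the unit ball. By rotational invariance, $\gamma(K)\le(1-q)^{m/2}$. Now (13) gives $|L(\mu)|\le N\nu(K)\le2N(1-q)^{m/2}$, which proves (14).

**Learning under the Gaussian prior.** Fix a learner, which may depend on the code. By conditioning on its internal randomness, we may assume that it is deterministic. Let $U\sim\gamma$, and let $\mathcal F_i$ be generated by the responses $y_1,\dots,y_i$. The posterior given $\mathcal F_i$ is $\mathcal N(\mu_i,C_i)$, where

$$
C_i=(mI+V_i)^{-1},\qquad V_i=\sum_{l\le i}a_la_l^\top.
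$$

The same formula holds at stopping times, since these take finitely many values. The budget $\operatorname{tr}V_n\le t^2m^2$ and Jensen's inequality give

$$
C_i\preceq I/m,\qquad\operatorname{tr}C_i\ge1-q,\qquad\det(I+V_n/m)\le(1-q)^{-m}. \tag{15}
$$

Set $T_0=0$. Let $T_k$ be the first $i>T_{k-1}$ with $\|\mu_i-\mu_{T_{k-1}}\|\ge\delta$, or $n$ if there is no such $i\le n$. Put $k_0=\lceil\delta^{-3}\rceil$. Each of the following four events has probability at least $1-c\delta$.

1. *$\|\mu_i\|^2\le q+\delta$ for all $i$.*

   The martingale $\mathbb E[\|U\|^2\mid\mathcal F_i]=\|\mu_i\|^2+\operatorname{tr}C_i$ has mean $1$ and variance at most $2/m$. By the maximal inequality, it ever exceeds $1+\delta$ with probability at most $2/(m\delta^2)$. The claim follows from (15).

2. *$\|\mu_i-\mu_{i-1}\|\le\delta$ for all $i$.*

   Given $\mathcal F_{i-1}$, the increment is centered Gaussian with covariance $C_{i-1}-C_i$. This matrix has rank at most one and is bounded by $I/m$, so its trace $s_i$ is at most $1/m$. Also $\sum_is_i\le\operatorname{tr}C_0=1$. Hence
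   $$\mathbb E\sum_i\|\mu_i-\mu_{i-1}\|^4=3\,\mathbb E\sum_is_i^2\le3/m.$$
   The failure probability is at most $3/(m\delta^4)=3\delta$.

3. *$T_{k_0}=n$.*

   Orthogonality of martingale increments gives
   $$\mathbb E\sum_{k=1}^{k_0}\|\mu_{T_k}-\mu_{T_{k-1}}\|^2=\mathbb E\|\mu_{T_{k_0}}\|^2\le1.$$
   If $T_{k_0}<n$, the sum is at least $k_0\delta^2\ge1/\delta$. This has probability at most $\delta$.

4. *$\langle\hat z,U-\mu_n\rangle\le2\delta$, and $\langle z,U-\mu_{T_k}\rangle\le2\delta$ for all $1\le k\le k_0$ and all $z\in L(\mu_{T_k})$.*

   The list $L(\mu_{T_k})$ is $\mathcal F_{T_k}$-measurable, and $\hat z$ is $\mathcal F_n$-measurable. By (15), each inequality fails with conditional probability at most $e^{-2\delta^2m}$. By (14), the total failure probability is at most $ck_0m^4e^{-\delta^2m}$. This is at most $c\delta$ because $\delta^2m=m^{3/5}$.

Suppose that all four events hold. If $\hat z\notin L(\mu_n)$, then

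$$
\langle\hat z,U\rangle\le\sqrt q\,\|\mu_n\|+2\delta\le\sqrt{q(q+\delta)}+2\delta.
$$

Otherwise, let $k$ be the first index with $\hat z\in L(\mu_{T_k})$. Since $\mu_0=0$ and $T_{k_0}=n$, we have $1\le k\le k_0$. Event 2 and the definition of $T_k$ give $\|\mu_{T_k}-\mu_{T_{k-1}}\|\le2\delta$. As $\hat z\notin L(\mu_{T_{k-1}})$,

$$
\begin{aligned}
\langle\hat z,U\rangle&=\langle\hat z,\mu_{T_{k-1}}\rangle+\langle\hat z,\mu_{T_k}-\mu_{T_{k-1}}\rangle+\langle\hat z,U-\mu_{T_k}\rangle\\
&\le\sqrt{q(q+\delta)}+4\delta.
\end{aligned}
$$

Since $\sqrt{q(q+\delta)}\le q+\delta/2$, we conclude that

$$
\mathbb P_\gamma\big(\langle\hat z,U\rangle<q+5\delta\big)\ge1-c\delta. \tag{16}
$$

**Transferring to the code prior.** Given $U=u$, the response vector $y$ has density

$$
\ell_y(u)=\exp\Big(\sum_iy_i\langle a_i,u\rangle-\tfrac12\langle u,V_nu\rangle\Big)
$$

with respect to $\mathcal N(0,I_n)$. Here $a_i$ and $V_n$ are functions of $y$. Put $\bar\ell_y=\int\ell_y\,d\gamma$. The ratio $\ell_y/\bar\ell_y$ is the density of the Gaussian posterior with respect to $\gamma$, so

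$$
\log\frac{\ell_y(U)}{\bar\ell_y}=\frac12\log\det(I+V_n/m)+\frac m2\|U\|^2-\frac12\|U-\mu_n\|^2_{C_n^{-1}}.
$$

Under $\mathbb P_\gamma$, both $m\|U\|^2$ and $\|U-\mu_n\|^2_{C_n^{-1}}$ have the $\chi^2_m$ distribution. By Chebyshev's inequality, each differs from $m$ by more than $\delta^2m$ with probability at most $2\delta$. Together with (15), this gives

$$
\mathbb P_\gamma\big(\ell_y(U)>\bar\ell_y/\eta\big)\le4\delta. \tag{17}
$$

Let $E_y=\{u:\langle\hat z(y),u\rangle<q+5\delta\}$. For every $y$ and every $s>0$, the set $E_y\cap\{\ell_y>s\}$ belongs to $\mathcal A$. By (13), every $A\in\mathcal A$ satisfies $\nu(A)\ge(1-\delta)\gamma(A)-\delta\eta$. Therefore

$$
\begin{aligned}
\int_{E_y}\ell_y\,d\nu&\ge\int_0^{\bar\ell_y/\eta}\nu\big(E_y\cap\{\ell_y>s\}\big)\,ds\\
&\ge(1-\delta)\int_{E_y}\min\{\ell_y,\bar\ell_y/\eta\}\,d\gamma-\delta\bar\ell_y.
\end{aligned}
$$

Integrate over $y\sim\mathcal N(0,I_n)$, noting that $\bar\ell_y$ integrates to one. By (16) and (17),

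$$
\mathbb P_\nu(U\in E_y)\ge(1-\delta)\,\mathbb P_\gamma\big(U\in E_y,\ \ell_y(U)\le\bar\ell_y/\eta\big)-\delta\ge1-c\delta.
$$

**Normalizing the prior.** The shell $S=\{u:1-\delta<\|u\|<1+\delta\}$ belongs to $\mathcal A$, and $\gamma(S)\ge1-2/(m\delta^2)$. Hence $\nu(S)\ge1-c\delta$ by (13). Under the prior $\nu(\cdot\mid S)$, the event $U\in E_y$ therefore still has probability at least $1-c\delta$.

Every atom $u$ of this prior satisfies $\max_{z\in\mathcal Z}\langle z,u\rangle=\|u\|$. The loss $\|U\|-\langle\hat z,U\rangle$ is always nonnegative, and it is at least $1-q-6\delta$ when $U\in E_y$. Since $1-q\ge1/2$, its expectation is at least $(1-c\delta)(1-q)$.

Finally, replace $U$ by $U/(1+\delta)$, which has norm at most one. A learner for the rescaled vector is a learner for $U$ with queries $a_i/(1+\delta)$, and these respect the budget. The loss is divided by $1+\delta$. Since $1-q=1/(1+t^2)$, the lemma follows. ∎
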